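\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WW}{{\mathbb W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{How Many Pairwise Comparisons Are Needed to Approximate the Bootstrap and Permutation Variance of Wins and Losses?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderson and Verbeeck compute the exact bootstrap and permutation variances of wins in a trial of $N$ patients in $O(N^2)$ time. This is optimal for exact computation when the comparison rule is arbitrary. We determine how much can be saved, for an arbitrary rule, by accepting a small relative error $\eps$ with constant success probability. Suppose that $N$ is large, that each arm has at least a quarter of the patients, and that wins and losses each make up at least a tenth of the treatment--control pairs. Then
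$\Theta\big(N\eps^{-2}\log(1+N\eps^2)\big)$
comparisons are necessary and sufficient for the bootstrap variance of the win difference, and for the delta method bootstrap variance of the log win ratio. The permutation variance of the win difference still needs $\Theta(N^2)$ comparisons. We also give matching bounds under both distributions when the permitted error in a variance $V$ is $\eps(V+\zeta N^3)$, for any $1/N\le\zeta\le1$. The algorithm is based on the ballot theorem. The lower bounds, including the logarithm, hold for all adaptive randomized algorithms.
\end{abstract}

2020 MATHEMATICS SUBJECT CLASSIFICATIONS: 62G09, 62L12, 68Q17

\section{Background}

The analyses of \citet{FS}, \citet{Buyse} and \citet{Pocock} compare the patients of a clinical trial in pairs, and count the wins for each arm. \citet{AV19,AV23} found the exact means and variances of these counts under the bootstrap and permutation distributions. Their algorithm accepts any skew matrix of comparisons and takes $O(N^2)$ time. They point out that this cannot be improved in such generality, since an exact algorithm has to read the matrix.

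That argument does not apply to an algorithm which is allowed a small error, as the randomized bootstrap is. We ask how many comparisons such an algorithm must evaluate. We assume throughout that each arm has at least $N/4$ patients, that $N$ is large, and that the error parameter $\eps$ is below a fixed constant. The answers are as follows.

\begin{itemize}
\item Let $1/N\le\zeta\le1$. Under either distribution, the number of comparisons needed to find the variance $V$ of the win difference to within $\eps(V+\zeta N^3)$ has exact order
\begin{equation}\label{q}
q(N,\eps,\zeta)=\min\left\{N^2,\ \frac{\log\big(2+\min\{1/\zeta,\,N\eps^2\}\big)}{\zeta\eps^2}\right\}
\end{equation}
(Theorems~\ref{upper} and~\ref{lower}). The upper bound covers every bounded linear combination of wins and losses.

\item Suppose that wins and losses each make up at least a tenth of the treatment--control pairs. Then relative error $\eps$ in the bootstrap variance of the win difference costs $\Theta(N\eps^{-2}\log(1+N\eps^2))$ comparisons, while the permutation variance costs $\Theta(N^2)$ (Theorem~\ref{relative}). The bootstrap result extends to the delta method variance of the log win ratio (Theorem~\ref{ratio}).
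\end{itemize}

On this class of trials, then, the $N^2$ of the exact bootstrap algorithm can be lowered to $N\log N$ at a fixed small relative error, and no further. The exact algorithm is optimal up to a constant precisely when the error must be $O(N^{-1/2})$.

The problem comes down to estimating the variance of the row means of a matrix from sampled entries. This differs from the use of incomplete $U$-statistics \citep{Blom}, because our target remains the variance of the complete statistic. \citet{Sun} treat the corresponding problem in nested simulation, with sample sizes fixed in advance. The closest adaptive bound that we know is Corollary~1 of \citet{Baharav}, on the sum of squares of $N$ unknown means. When that sum has order one, which corresponds to $\zeta=1/N$, it gives $O(N\eps^{-2}+N^{3/2}\eps^{-1}\log N)$ samples. For bounded observations and fixed $\eps$, our upper bound is smaller by a factor $\sqrt N$, and our lower bound shows that it is final.

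Logarithmic factors are common when an algorithm must look both for a few large biases and for many small ones. Examples are Levin's work investment strategy \citep[see][]{Goldreich}, the testing of similar means \citep{Levi}, and the search for a biased coin \citep{Jamieson}, where the bounds match up to logarithms. Here we find the logarithmic factor exactly.

We borrow two ideas from \citet{LeeValiant}, who estimate the proportion of positive coins in a mixture with a known gap. One is to abandon unpromising coins by a random walk rule. The other is to analyze an adaptive algorithm one coin at a time; a stopping time version close to ours appears in the preprint \citet{Retest}. Unbiased estimation from a stopped walk goes back to \citet{GMS}. Adaptive sampling for more general nested expectations is studied in \citet{Curvature}.

\subsection{Notation and conventions}

The subscripts $P$ and $B$ refer to the permutation and bootstrap distributions. Without those subscripts, $\Exp$, $\Var$ and $\Pr$ refer to the randomness of an algorithm or of a random input. We write $\Exp(X;F)$ for the expectation of $X$ times the indicator of an event $F$.

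The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The standing assumptions on the arm sizes $m,n$ and the other parameters are
\begin{equation}\label{standing}
m,n\ge N/4,\qquad N=m+n\ge N_0,\qquad 0<\eps\le\eps_0,\qquad 1/N\le\zeta\le1,
\end{equation}
where $N_0$ and $\eps_0<1$ are suitable absolute constants.

\section{Wins, Losses and Comparisons}

A trial consists of $m$ treatment patients, $n$ control patients, and a skew $N\times N$ matrix $U$ with entries in $\{-1,0,1\}$. The entry $u_{ij}$ is $1$ if patient $i$ did better than patient $j$. Let $W_T$ and $W_C$ be the numbers of treatment--control pairs won by the treatment patient and by the control patient. Their observed values are $\WW_T$ and $\WW_C$. With $U$ held fixed, there are two distributions for $(W_T,W_C)$.

\begin{itemize}
\item {\em Permutation.} The treatment arm is replaced by a uniformly random set of $m$ patients.
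\item {\em Bootstrap.} Each arm is replaced by a sample of the same size, drawn from that arm with replacement.
\end{itemize}

\subsection{The cost of an algorithm}

An algorithm is given the two lists of patients. A {\em comparison} reveals one entry of $U$. The algorithm may use random numbers, and may choose each comparison in the light of the earlier ones. Its {\em cost} is the largest number of comparisons it can make. Its success probability must hold for each fixed trial in the class considered. In statements about time, an arithmetic operation or a random draw counts as one step.

\subsection{The variances as sums of squares}

For a matrix $A$ with row means $\mu_1,\dots,\mu_r$ and overall mean $\bar\mu$, put
\[
\Phi(A)=\frac1r\sum_{i=1}^r(\mu_i-\bar\mu)^2 .
\]
Let $v(A)$ be the variance of a uniformly chosen entry of $A$. Fix $a,b\in[-1,1]$, and define the following.

\begin{itemize}
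\item $M$ is the $m\times n$ matrix with entry $a$ at each treatment win, $b$ at each control win, and $0$ elsewhere.
\item $|U|$ is the matrix with entries $|u_{ij}|$, and $\rho$ is the mean of its off-diagonal entries.
\item $\widetilde U=\frac{a-b}{2}\,U+\frac{a+b}{2}\cdot\frac{n-m}{N-2}\,|U|$. Its entries lie in $[-1,1]$.
\end{itemize}

\begin{lemma}\label{formulas}
We have
\begin{align}
\Var_B(aW_T+bW_C)&=mn\big[(n-1)\Phi(M)+(m-1)\Phi(M^t)+v(M)\big],\label{VB}\\
\Var_P(aW_T+bW_C)&=\frac{mnN^2}{N-1}\,\Phi(\widetilde U)+(a+b)^2\kappa R,\label{VP}
\end{align}
where
\[
\kappa=\frac{m(m-1)n(n-1)}{N(N-1)(N-2)(N-3)},\qquad
R=\binom N2\rho(1-\rho)-\frac{N^3\,\Phi(|U|)}{N-2}\ \ge 0 .
\]
\end{lemma}

These are the variances computed by Anderson and Verbeeck, arranged as sums of nonnegative terms. A derivation is given in Appendix~\ref{derivation}.

\section{Computations for a single patient}\label{single}

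Sampling from one patient's row is like tossing a coin with unknown mean $\mu$. We need an estimate of $\mu^2$ which is cheap, and whose variance is very small when $\mu$ is near zero.

The idea is to run two independent random walks, and to give up as soon as either returns to zero. By the ballot theorem a fair walk avoids zero for $t$ steps with probability of order $t^{-1/2}$. Both walks do so with probability of order $1/t$. Following the pair to a great depth therefore has only logarithmic expected cost.

\begin{lemma}\label{ballot}
Let $K,J\ge1$ be integers. There is a procedure which draws independent signs $\pm1$ with unknown mean $\mu$, and returns a number $Y$, such that for every $\mu\in[-1,1]$
\[
\Exp Y=\mu^2,\qquad \Var Y\le\frac CK\Big(\mu^2+\frac1{2^JK}\Big),
\]
and the expected number of draws is at most $CKJ$.
\end{lemma}

\begin{proof}
Let $S_t$ be the sum of the first $t$ signs. Put $t_j=2^jK$ for $0\le j\le J$, and $\lambda=1+2\sqrt J$.
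\begin{itemize}
\item Let $\tau$ be the first time $t\ge K$ with $S_t=0$, or $\infty$ if there is none.
\item Let $\sigma$ be the first $t_j$ with $|S_{t_j}|\ge\lambda\sqrt{t_j}$, or $t_J$ if there is none.
\item The walk stops at time $\min(\tau,\sigma)$. If $\tau\le\sigma$ we say that it is {\em killed}, and put $X=0$. Otherwise we put $X=S_K/K$.
\end{itemize}
The output is $Y=XX'$, where $X'$ comes from an independent second walk. The walks are run in stages. In stage $j$, each advances until it stops or reaches time $t_j$. If either is killed, we return $Y=0$ without starting another stage.

\subsection{Expectation}

The event $\{\tau=t\le\sigma\}$ depends only on the first $t$ signs, and is unchanged when all of them are reversed. A path in this event has equally many signs of each kind. Reversal therefore preserves its probability, whatever the value of $\mu$, and changes $S_K$ to $-S_K$. Hence $\Exp(S_K;\tau\le\sigma)=0$. It follows that $\Exp X=\mu$ and $\Exp Y=\mu^2$.

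\subsection{Survival}

The ballot theorem \citep[Chapter III]{Feller} states that, given $S_t$, the probability that none of $S_1,\dots,S_t$ is zero equals $|S_t|/t$. Thus
\[
\Pr(S_1,\dots,S_t\ne0)=\Exp|S_t|/t\le|\mu|+t^{-1/2}.
\]
Let $H_x$ be the time taken to reach zero from the integer $x$. If $|\mu|\le1/2$, each first step has probability at least $1/4$, so
\[
\Pr(H_{\pm1}\ge t)\le4(|\mu|+t^{-1/2}).
\]
If $|\mu|>1/2$ this inequality is trivial. For $x\ne0$, $H_x$ is distributed as a sum of $|x|$ independent copies of $H_1$, or of $H_{-1}$. So for integers $u\ge1$,
\begin{equation}\label{hit}
\Pr(H_x>u)\le\frac{\Exp\min(H_x,u)}{u}\le\frac{|x|}{u}\sum_{t=1}^u4(|\mu|+t^{-1/2})\le4|x|\Big(|\mu|+\frac2{\sqrt u}\Big).
\end{equation}
This also holds for $x=0$.

Put $h=|\mu|\sqrt K$ and $Z=S_K/\sqrt K$. Let $F_j=\{\tau>\min(\sigma,t_j)\}$ be the event that the walk has not been killed by the end of stage $j$. We claim that
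\begin{equation}\label{survive}
\Exp(1+Z^2;F_j)\le C(h+2^{-j/2})\qquad\text{if }h\le1\text{ and }0\le j\le J .
\end{equation}
Since $h\le1$, we have $\Exp Z^4\le C$. Let $i$ be the largest integer in $[0,j]$ with $h^22^i\le1$. Then $2^{-i/2}\le\sqrt2\,h+2^{-j/2}$, and
\[
F_j\subseteq\{\tau>t_i\}\cup\{\sigma<t_i\}.
\]
\begin{itemize}
\item If $i\ge1$, inequality \eqref{hit} with $u=t_i-K\ge t_i/2$ gives
\[
\Pr(\tau>t_i\mid S_K)\le12|Z|(h+2^{-i/2}).
\]
Hence $\Exp(1+Z^2;\tau>t_i)\le C(h+2^{-i/2})$. For $i=0$ this last bound is trivial.
\item For $t\le t_i$ we have $|\mu|t\le\sqrt t$. So $\sigma<t_i$ requires $|S_t-\mu t|\ge2\sqrt{Jt}$ at one of at most $J$ specified times. By Hoeffding's inequality this has probability at most $2Je^{-2J}\le2^{-J}$. By Cauchy--Schwarz, $\Exp(1+Z^2;\sigma<t_i)\le C2^{-J/2}$.
\end{itemize}
Adding the two contributions proves \eqref{survive}.

\subsection{Variance}

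If $h\le1$, then $K\Exp X^2=\Exp(Z^2;F_J)\le C(h+2^{-J/2})$. Therefore
\[
\Var Y\le(\Exp X^2)^2\le C(h^2+2^{-J})/K^2,
\]
which is the stated bound. If $h>1$, then $\Exp X^2\le\mu^2+1/K$, and
\[
\Var Y=(\Exp X^2)^2-\mu^4\le2\mu^2/K+1/K^2\le3\mu^2/K .
\]

\subsection{Number of draws}

The bound $\Pr(F_j)\le C(h+2^{-j/2})$ holds for every $h$, being trivial for $h>1$. The first walk takes $K$ steps in stage $0$ and at most $t_j$ steps in stage $j+1$. It takes part in stage $j+1$ only if $\sigma>t_j$ and neither walk has been killed. There are two cases for each $j<J$.
\begin{itemize}
\item If $h^22^j\le4\lambda^2$, the expected number of steps is at most
\[
t_j\Pr(F_j)^2\le CK(h^22^j+1).
\]
The sum over these $j$ is at most $CK(8\lambda^2+J)\le CKJ$.
\item If $h^22^j>4\lambda^2$, then $|\mu|t_j>2\lambda\sqrt{t_j}$. Hoeffding's inequality gives $\Pr(\sigma>t_j)\le e^{-\lambda^2/2}\le2^{-J}$. These $j$ contribute at most $2^{-J}\sum_{j<J}t_j\le K$.
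\end{itemize}
The same count applies to the second walk.
\end{proof}

\section{An algorithm for both variances}

\begin{theorem}\label{upper}
Assume \eqref{standing}. Let $a,b\in[-1,1]$, and let $V$ be the bootstrap or the permutation variance of $aW_T+bW_C$. There is an algorithm with cost and time $O(q(N,\eps,\zeta))$ which, for every trial, returns $\widehat V$ satisfying
\begin{equation}\label{guarantee}
|\widehat V-V|\le\eps(V+\zeta N^3)
\end{equation}
with probability at least $9/10$.
\end{theorem}

\begin{proof} \

\subsection{The variance of the row means}

Let $A$ have $r\le N$ rows and entries in $[-1,1]$, and write $\Phi=\Phi(A)$. Put
\[
s=\Big\lceil\frac1{\zeta\eps^2}\Big\rceil,\qquad p=\min\Big(1,\frac sr\Big),\qquad K=\Big\lceil\frac sr\Big\rceil,\qquad J=\Big\lceil\log_2\Big(2+\frac1{K\zeta}\Big)\Big\rceil .
\]
Then $s\le rpK\le2s$, $\ 1/(2^JK)\le\zeta$, and $1/(K\zeta)\le\min\{1/\zeta,N\eps^2\}$. We estimate $\Phi$ as follows.
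\begin{itemize}
\item Let $\hat\mu$ be the mean of $s$ independent uniformly chosen entries.
\item Select each row independently with probability $p$. Drawing the geometric gaps between selected rows avoids visiting the others.
\item For each selected row $i$, obtain $Y_i$ from Lemma~\ref{ballot}. To produce a sign, choose a fresh uniform column $j$, and draw a sign with mean $(A_{ij}-\hat\mu)/2$. Given $\hat\mu$, these signs are independent with mean $\nu_i=(\mu_i-\hat\mu)/2$.
\item Return $\widehat\Phi=\frac4{rp}\sum Y_i$, summed over the selected rows.
\end{itemize}
The expected number of entries read is at most
\[
s+CrpKJ\le\frac{C}{\zeta\eps^2}\log\big(2+\min\{1/\zeta,N\eps^2\}\big).
\]

Given $\hat\mu$, the mean of $\widehat\Phi$ is $\Psi=\frac4r\sum_i\nu_i^2=\Phi+(\hat\mu-\bar\mu)^2$. Since $p=1$ or $K=1$, we have $(1-p)\nu_i^4\le\nu_i^2/K$. Hence
\[
\Var(\widehat\Phi\mid\hat\mu)=\frac{16}{r^2p}\sum_{i=1}^r\big[\Var(Y_i\mid\hat\mu)+(1-p)\nu_i^4\big]\le\frac{C(\Psi+\zeta)}{rpK}\le C\eps^2(\Psi+\zeta)^2 .
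\]
Also $\Exp(\Psi-\Phi)\le1/s\le\zeta\eps^2$. Together these give
\begin{equation}\label{phierror}
\Exp|\widehat\Phi-\Phi|\le C\eps(\Phi+\zeta).
\end{equation}

\subsection{Assembling the variance}

For the bootstrap, apply \eqref{phierror} to $M$ and $M^t$. Estimate $v(M)$ from the first two moments of $\lceil\eps^{-2}\rceil$ random entries, with mean absolute error $O(\eps)$.

For the permutation distribution, apply \eqref{phierror} to $\widetilde U$. Estimate $\rho$ from $\lceil\eps^{-2}\rceil$ random pairs, and estimate $\Phi(|U|)$ by the procedure above with $\zeta=1$. This gives $R$ with mean absolute error $O(\eps N^2)$, from $O(\eps^{-2})$ expected comparisons.

The terms of \eqref{VB} and \eqref{VP} are nonnegative, the coefficients of $\Phi(M)$, $\Phi(M^t)$ and $\Phi(\widetilde U)$ are at most $N^3$, and $N^2\le\zeta N^3$. In both cases, therefore,
\[
\Exp|\widehat V-V|\le C\eps(V+\zeta N^3).
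\]
Run the algorithm with $\eps$ divided by a large constant. By Markov's inequality, \eqref{guarantee} then fails with probability at most $1/20$. Abandon the run if it uses more than twenty times the bound on its expected number of comparisons; this also has probability at most $1/20$. The time is proportional to the number of entries sampled. Finally, if the minimum in \eqref{q} is $N^2$, compute $V$ exactly instead.
\end{proof}

\section{A matching lower bound}

\begin{theorem}\label{lower}
Assume \eqref{standing}, and let $V$ be the bootstrap or the permutation variance of $W_T-W_C$. An algorithm which satisfies \eqref{guarantee} with probability at least $2/3$ for every trial has cost at least $c\,q(N,\eps,\zeta)$. This remains true if the guarantee is required only for trials with
\[
\WW_T=\WW_C\ge mn/3\qquad\text{and}\qquad c\zeta N^3\le V\le C\zeta N^3 .
\]
\end{theorem}

The logarithm comes from dividing the variance equally among $L$ kinds of patient, ranging from rare patients with large row means to common patients with small ones. Each kind must be examined to its own depth, and the work cannot be shared among the depths. The following lemma is what rules out sharing. We write $\Exp_*$ and $\Pr_*$ for independent fair signs, with partial sums $S_t$.

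\begin{lemma}\label{hellinger}
Let $\ell\ge1$ be an integer, let $\theta=\ell^{-1/2}$, and put
\[
\Lambda(t)=\cosh(\theta S_t)/(\cosh\theta)^t .
\]
For every bounded stopping time $T$,
\[
\Exp_*\big(\sqrt{\Lambda(T)}-1\big)^2\le9\Exp_*\min(1,T^2/\ell^2).
\]
\end{lemma}

Here $\Lambda(t)$ is the likelihood ratio, against a fair coin, of a coin whose mean is $\tanh\theta$ or $-\tanh\theta$ with equal probability.

\begin{proof}
Call the left side $\Delta(T)$. Since $\Lambda$ is a martingale with mean one, $\Delta(T)=2-2\Exp_*\sqrt{\Lambda(T)}$. Put $T'=\min(T,\ell)$ and $S=S_{T'}$.

Both $S_t^2-t$ and $S_t^4-6tS_t^2+3t^2+2t$ are martingales. Thus $\Exp_*S^2=\Exp_*T'$ and $\Exp_*S^4\le6\Exp_*(T'S^2)$. By Cauchy--Schwarz, $\Exp_*S^4\le36\Exp_*T'^2$.

For all real $y$ we have $y^2/2-y^4/12\le\log\cosh y\le y^2/2$. For $y>0$ we have $2-2\sqrt y\le-\log y$. Hence
\[
\Delta(T')\le-\Exp_*\log\Lambda(T')\le\Exp_*\Big(\frac{\theta^2T'}2-\frac{\theta^2S^2}2+\frac{\theta^4S^4}{12}\Big)\le\frac{3\Exp_*T'^2}{\ell^2}.
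\]
Finally $T=T'$ unless $T>\ell$, and $2y\le(y-1)^2+3$. So
\[
\Delta(T)\le\Delta(T')+\Exp_*\big(2\sqrt{\Lambda(T')};\,T>\ell\big)\le2\Delta(T')+3\Pr\nolimits_*(T>\ell).
\]
The last probability is at most $\Exp_*T'^2/\ell^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}] \

\subsection{The trials}\label{trials}

Let $k=\lfloor m/2\rfloor$, and let $A$ be a $k\times n$ matrix of signs. The treatment--control block of $U$ consists of the rows of $A$, the rows of $-A$, and a zero row if $m$ is odd. All pairs within an arm are tied. A comparison reveals at most one entry of $A$, and $\WW_T=\WW_C=kn\ge mn/3$.

Let $G$ be the average of the squared row means of $A$. Every column of the block sums to zero, so Lemma~\ref{formulas} gives
\begin{equation}\label{affine}
\begin{split}
\Var_B(W_T-W_C)&=2kn(n-1)G+2kn,\\
\Var_P(W_T-W_C)&=\frac{2kmn^3}{N(N-1)}\,G .
\end{split}
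\end{equation}
Both coefficients of $G$ have order $N^3$, and $2kn\le\zeta N^3$. An estimate satisfying \eqref{guarantee} thus yields an estimate $\widehat G$ with
\begin{equation}\label{Gerror}
|\widehat G-G|\le C_1\eps(G+\zeta),
\end{equation}
where $C_1$ is an absolute constant.

\subsection{Reduction to a test}\label{test}

Put
\[
\eta=C_2\max\Big(\eps,\frac1{N\sqrt\zeta}\Big),
\]
where $C_2$ is a large constant chosen below. Since $N\sqrt\zeta\ge\sqrt N$, we can then choose $\eps_0$ and $N_0$ so that $\eta\le1$.

Given a distribution $\pi$ on $(-1,1)$, generate the rows of $A$ independently. For each row, draw $\mu$ from $\pi$, and fill the row with independent signs of mean $\mu$. We will use pairs $\pi_0,\pi_1$, with expectations $\Exp_0,\Exp_1$, such that
\begin{equation}\label{priors}
\frac\zeta{16}\le\Exp_0\mu^2\le\frac\zeta4,\qquad \Exp_1\mu^2=(1+\eta)\Exp_0\mu^2,\qquad \Var(\mu^2)\le N\eps^2\zeta^2,
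\end{equation}
the last inequality holding under both distributions.

Write the mean of a generated row as $\mu+e$. Given $\mu$, the error $e$ has mean zero, variance $(1-\mu^2)/n$, and fourth moment at most $3/n^2$. Consequently $\Exp((2\mu e+e^2)^2\mid\mu)\le8\mu^2/n+6/n^2$. Under either distribution,
\begin{align*}
\Exp G&=\frac1n+\Big(1-\frac1n\Big)\Exp\mu^2\in\Big[\frac\zeta{16},\frac{9\zeta}2\Big],\\
\Var G&\le\frac1k\Big(N\eps^2\zeta^2+\frac{4\zeta}n+\frac6{n^2}\Big)\le C\Big(\eps^2\zeta^2+\frac\zeta{N^2}\Big)\le C\Big(\frac{\eta\zeta}{C_2}\Big)^2,
\end{align*}
where $C$ does not depend on $C_2$. The two values of $\Exp G$ differ by at least $\eta\zeta/32$.

For large $C_2$, Chebyshev's inequality gives $|G-\Exp G|<\eta\zeta/128$ with probability at least $19/20$. On this event $\zeta/32\le G\le5\zeta$. By \eqref{affine} the trial is then one for which the guarantee is required. For large $C_2$ the error in \eqref{Gerror} is also less than $\eta\zeta/128$.

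Choosing the value of $\Exp G$ nearer to $\widehat G$ therefore identifies the distribution with probability at least $(19/20)(2/3)>3/5$. The {\em record} of a run consists of the random numbers used and the answers received. Its two laws are at total variation distance at least $1/5$. By Pinsker's inequality their Kullback--Leibler divergence is at least $2/25$.

\subsection{One row at a time}

We may assume that no entry of $A$ is requested twice. Give each row a sequence of signs, independent given that row's $\mu$. Answer the $t$th request in the row with the $t$th sign. This does not change the law of the record.

Let $f_0(t)$ and $f_1(t)$ be the likelihood ratios of the first $t$ signs of a row, under $\pi_0$ and $\pi_1$, against fair signs. Suppose that
\begin{equation}\label{rate}
\Exp_0\log\frac{f_0(T)}{f_1(T)}\le\gamma\Exp_0T\qquad\text{for every bounded stopping time }T .
\end{equation}
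Let $T_i$ be the total number of requests in row $i$. The log likelihood ratio of the record is the sum over the rows of $\log(f_0(T_i)/f_1(T_i))$, each term being evaluated on its own row. Condition on the algorithm's random numbers and on the sequences of all rows other than $i$. These are independent of row $i$, and once they are fixed, $T_i\le n$ is a stopping time for that row.

By \eqref{rate}, the divergence of the records is at most $\gamma\sum_i\Exp_0T_i$. The cost $Q$ of the algorithm thus satisfies
\begin{equation}\label{Qbound}
Q\ge\frac2{25\gamma}.
\end{equation}

\subsection{The distributions}

Put $x=\min\{1/\zeta,N\eps^2\}$.

\medskip\noindent{\bf Case 1: $x<2$.}
Let $\pi_0$ and $\pi_1$ be point masses at $\mu_0=\sqrt\zeta/2$ and $\mu_1=\mu_0\sqrt{1+\eta}$. Then \eqref{priors} holds. The divergence for one sign is at most the $\chi^2$ divergence, which is
\[
\frac{(\mu_1-\mu_0)^2}{1-\mu_1^2}\le\frac{\zeta\eta^2}8 .
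\]
By Wald's identity, \eqref{rate} holds with $\gamma=\zeta\eta^2/8$. Now \eqref{Qbound} gives $Q\ge c\min\{N^2,1/(\zeta\eps^2)\}$, which is the required bound in this case.

\medskip\noindent{\bf Case 2: $x\ge2$.}
Here $\eps^2\ge2/N$, so $\eta=C_2\eps$. Let $L=\lfloor\log_2x\rfloor$, and let $\ell_1<\dots<\ell_L$ be the $L$ largest powers of two not exceeding $1/\zeta$. Then
\[
\ell_1>\frac1{\zeta2^L}\ge\frac1{\zeta x}=\max\Big(1,\frac1{\zeta N\eps^2}\Big).
\]
Put
\[
w_j=\frac{\zeta\ell_j}{8L},\qquad\text{so that}\qquad\sum_{j=1}^Lw_j\le\frac14 .
\]
Under $\pi_0$, each of the values $\pm\tanh(\ell_j^{-1/2})$ has probability $w_j/2$, and the remaining mass is at zero. Under $\pi_1$, each $w_j$ is replaced by $(1+\eta)w_j$.

Since $\theta^2/2\le\tanh^2\theta\le\theta^2$ on $[0,1]$, we have $\zeta/16\le\Exp_0\mu^2\le\zeta/8$. Under either distribution,
\[
\Exp\mu^4\le2\sum_j\frac{w_j}{\ell_j^2}\le\frac\zeta{2\ell_1}\le N\eps^2\zeta^2 .
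\]
So \eqref{priors} holds.

Fix a bounded stopping time $T$, and evaluate all likelihood ratios at $T$. Let $\Lambda_j$ be the ratio of Lemma~\ref{hellinger} for $\ell=\ell_j$. Then
\[
f_1-f_0=\eta\sum_jw_j(\Lambda_j-1),\qquad f_1\ge\frac12+\sum_jw_j\Lambda_j\ge\sum_jw_j(1+\Lambda_j).
\]
By Cauchy--Schwarz,
\begin{align*}
(f_1-f_0)^2&\le\eta^2\Big[\sum_jw_j\big(\sqrt{\Lambda_j}+1\big)^2\Big]\Big[\sum_jw_j\big(\sqrt{\Lambda_j}-1\big)^2\Big]\\
&\le2\eta^2f_1\sum_jw_j\big(\sqrt{\Lambda_j}-1\big)^2 .
\end{align*}
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, and applying Lemma~\ref{hellinger}, we obtain
\[
\Exp_0\log\frac{f_0}{f_1}\le\Exp_*\frac{(f_1-f_0)^2}{f_1}\le\frac{9\eta^2\zeta}{4L}\Exp_*\sum_{j=1}^L\min\Big(\ell_j,\frac{T^2}{\ell_j}\Big).
\]
The terms with $\ell_j\le T$ form a geometric series with sum at most $2T$, and so do the terms with $\ell_j>T$. The whole sum is therefore at most $4T$, regardless of $L$.

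Under $\pi_0$ the coin is fair with probability at least $3/4$, so $\Exp_*T\le\frac43\Exp_0T$. Thus \eqref{rate} holds with $\gamma=12\eta^2\zeta/L$. By \eqref{Qbound},
\[
Q\ge\frac{cL}{\zeta\eps^2}\ge\frac{c\log(2+x)}{\zeta\eps^2}.\qedhere
\]
\end{proof}

\section{Complexity at a given relative error}

Put $p_T=\WW_T/(mn)$ and $p_C=\WW_C/(mn)$. Call a trial {\em mixed} if $p_T,p_C\ge1/10$. We say that $\widehat V$ has relative error $\eps$ if $|\widehat V-V|\le\eps V$.

\begin{theorem}\label{relative}
Assume \eqref{standing}. The least cost of estimating the variance of $W_T-W_C$ with relative error $\eps$, with probability at least $2/3$ for every mixed trial, is
\begin{itemize}
\item $\Theta\big(N\eps^{-2}\log(1+N\eps^2)\big)$ for the bootstrap distribution;
\item $\Theta(N^2)$ for the permutation distribution.
\end{itemize}
\end{theorem}

\begin{proof}
Considering $N\eps^2\le1$ and $N\eps^2>1$ separately shows that $q(N,\eps,1/N)$ has the order of $N\eps^{-2}\log(1+N\eps^2)$.

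{\em Bootstrap.} The quantity $v(M)$ is half the mean squared difference of two independent random entries. So \eqref{VB} gives
\begin{equation}\label{floor}
\Var_B(aW_T+bW_C)\ge mn\,p_Tp_C\,(a-b)^2 .
\end{equation}
For a mixed trial the variance of the win difference is therefore at least $cN^2$. Theorem~\ref{upper}, with $\zeta=1/N$ and $\eps$ divided by a constant, gives the upper bound. Conversely, relative error $\eps$ implies \eqref{guarantee}, and the trials in Theorem~\ref{lower} are mixed.

{\em Permutation.} The exact algorithm gives the upper bound. For the lower bound, let the treatment--control block have entries $(-1)^{i+j}$ for $i\le2\lfloor m/2\rfloor$ and $j\le2\lfloor n/2\rfloor$. Let all other pairs be tied. Every row of $U$ sums to zero, so the variance is zero by \eqref{VP}. Changing any one untied pair to a tie makes the variance positive. All these trials are mixed.

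The algorithm must return zero with probability at least $2/3$ on the original trial, and at most $1/3$ on each altered trial. On the original trial it must therefore examine each untied pair with probability at least $1/3$. Its cost is at least $(m-1)(n-1)/3$.
\end{proof}

\subsection{The mean}

The permutation mean of the win difference is zero, and its bootstrap mean is $\WW_T-\WW_C$. For comparison with the variance, we record the cost of finding the latter to within a fraction of a standard deviation. The argument is the standard one for the bias of a coin.

\begin{proposition}\label{mean}
Assume \eqref{standing}, and let $V=\Var_B(W_T-W_C)$. The least cost of estimating $\WW_T-\WW_C$ to within $\eps\sqrt{V+\zeta N^3}$, with probability at least $2/3$ for every trial, is $\Theta(\min\{N^2,N/(\zeta\eps^2)\})$.
\end{proposition}

\begin{proof}
Scaling up the mean of $s$ random treatment--control entries gives standard error at most $N^2/\sqrt s$. Together with exact computation, this proves the upper bound.

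For the lower bound, fill the treatment--control block with independent signs, all of mean $\delta$ or all of mean $-\delta$. Here $\delta=C_3\max(\eps\sqrt{\zeta/N},1/N)$, which is at most $1/2$ for large $N$. By \eqref{VB}, $\Exp V\le3mn\le N^2$. With probability at least $19/20$, we have $V\le40N^2$ and the observed win difference is within $\sqrt{40mn}$ of its mean $\pm\delta mn$. For large $C_3$, the sign of the estimate then identifies the distribution with probability greater than $3/5$. Each comparison contributes $O(\delta^2)$ to the divergence, so $\Omega(\delta^{-2})$ comparisons are needed, as in section~\ref{test}.
\end{proof}

\section{Win Ratio}

Applied to the exact bootstrap moments, the delta method assigns to the log win ratio the variance
\begin{equation}\label{VR}
V_R=\Var_B\Big(\frac{W_T}{\WW_T}-\frac{W_C}{\WW_C}\Big)=\frac{\Var_B(p_CW_T-p_TW_C)}{(mn\,p_Tp_C)^2}.
\end{equation}

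\begin{theorem}\label{ratio}
Assume \eqref{standing}. The least cost of estimating $V_R$ with relative error $\eps$, with probability at least $2/3$ for every mixed trial, is $\Theta\big(N\eps^{-2}\log(1+N\eps^2)\big)$.
\end{theorem}

\begin{proof}
The trials of section~\ref{trials} have $V_R=\Var_B(W_T-W_C)/(kn)^2$. The proof of Theorem~\ref{lower}, with $\zeta=1/N$, therefore gives the lower bound.

If $N\eps^2\le1$, compute $V_R$ exactly. Otherwise use $O(N/\eps^2)$ random pairs to estimate both $p_T$ and $p_C$ to within $\eps/\sqrt N$, with probability at least $9/10$.

The function $\|(a,b)\|=\sqrt{\Var_B(aW_T+bW_C)}$ is a seminorm. By \eqref{VB} it is at most $N^{3/2}\max(|a|,|b|)$, and by \eqref{floor} we have $\|(p_C,-p_T)\|\ge cN$. Substituting the estimated proportions changes this seminorm by at most $\eps N$. It thus changes the numerator of \eqref{VR} by a factor $1+O(\eps)$, and the same holds for the denominator.

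Apply Theorem~\ref{upper} with the estimated coefficients and $\zeta=1/N$. The result has relative error $O(\eps)$ with probability at least $4/5$. Dividing $\eps$ by a constant completes the proof.
\end{proof}

\section{Discussion}

A variance computed from $B$ random resamples has nominal relative accuracy $B^{-1/2}$. At that accuracy, the optimal cost for the bootstrap in Theorem~\ref{relative} has order
\[
NB\log(1+N/B).
\]
This has order $N^2$ once $B$ is at least a constant multiple of $N$. In that range, which is the usual one for clinical trials, no method for arbitrary comparison rules can improve on the worst case of the exact algorithm by more than a constant factor. Savings are possible when $N$ is much larger than $B$. They are also possible when the variance is known to be much larger than $N^2$, by Theorem~\ref{upper}. We have not tried to optimize the constants.

These savings concern the variance. Proposition~\ref{mean} shows that locating the win difference to a fraction of its standard deviation can cost much more. For a test statistic near its critical value, the numerator is the expensive part.

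The trials in the lower bounds can arise from a longitudinal measure compared at the last common visit, in the manner of \citet{FS}. Suppose that nobody dies. Control patient $j$ attends visits $1,\dots,j$ and always has value $0$. Treatment patient $i$ attends visits $1,\dots,n+1$. At visit $j\le n$ this patient's value is the $(i,j)$ entry of the desired block, and at visit $n+1$ it is $0$. The comparisons reproduce the block, with ties inside each arm. One measurement reveals at most one entry, so the lower bounds hold for this rule even with direct access to the measurements.

That construction uses order $N$ measurements per patient. Our lower bounds make no claim about algorithms tailored to a fixed hierarchy with a bounded number of measurements per patient. We have also left open the exact cost for $\zeta<1/N$, and its dependence on the allocation ratio when the arms are very unequal.

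\section{A small example}

We check Lemma~\ref{formulas} on the five-patient example of \citet{AV19}. Patients $1$ and $2$ are treated, and $u_{ij}=1$ for
\[
(i,j)=(1,5),\ (2,1),\ (2,3),\ (3,4),\ (5,2),\ (5,4).
\]

\subsection{The two variances}

For the win difference,
\[
M=\begin{bmatrix}0&0&1\\1&0&-1\end{bmatrix},\qquad\Phi(M)=\frac1{36},\qquad\Phi(M^t)=\frac1{18},\qquad v(M)=\frac{17}{36}.
\]
Formula \eqref{VB} gives $\Var_B(W_T-W_C)=6(2+2+17)/36=3.5$.

For $(a,b)=(1,0)$ we find $N^3\Phi(\widetilde U)=28/15$, $\kappa=1/10$ and $R=2$. Formula \eqref{VP} gives $\Var_P(W_T)=0.56+0.20=0.76$. Both values agree with theirs.

\subsection{The stopped walk}

Take $K=1$ and $J=2$ in Lemma~\ref{ballot}. Then $\sigma=4$ on every path. Let the signs $+$ and $-$ have probabilities $\alpha$ and $\beta$. The paths with $X=1$ are $({+}{+}{+}{+})$, $({+}{+}{+}{-})$ and $({+}{+}{-}{+})$. Their negatives give $X=-1$. Hence
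\[
\Exp X=(\alpha^4+2\alpha^3\beta)-(\beta^4+2\beta^3\alpha)=(\alpha-\beta)(\alpha+\beta)^3=\mu .
\]
For a fair coin, $X\ne0$ with probability $3/8$, and $\Var Y=9/64$.

\appendix
\section{Derivation of the sums of squares}\label{derivation}

This appendix proves Lemma~\ref{formulas}.

\subsection{Bootstrap distribution}

Let $k_i$ and $l_j$ be the multiplicities of treatment patient $i$ and control patient $j$ in the resample. Then $aW_T+bW_C=\sum_{i,j}k_il_jM_{ij}$. The two vectors of multiplicities are independent, each entry has mean one, and
\[
\Exp_B(k_ik_{i'})=\frac{m-1}m+\delta_{ii'},\qquad\Exp_B(l_jl_{j'})=\frac{n-1}n+\delta_{jj'},
\]
where $\delta$ is the Kronecker symbol. Let a dot denote summation over an index. Expanding the square shows that the variance is
\begin{multline*}
\frac{n-1}n\Big(\sum_iM_{i\cdot}^2-\frac{M_{\cdot\cdot}^2}m\Big)+\frac{m-1}m\Big(\sum_jM_{\cdot j}^2-\frac{M_{\cdot\cdot}^2}n\Big)\\
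+\Big(\sum_{i,j}M_{ij}^2-\frac{M_{\cdot\cdot}^2}{mn}\Big).
\end{multline*}
The three expressions in parentheses equal $mn^2\Phi(M)$, $m^2n\Phi(M^t)$ and $mn\,v(M)$. This is \eqref{VB}.

\subsection{Permutation distribution}

We use the usual Hoeffding decomposition. Let $D_i$ indicate assignment to treatment, and put
\[
U_i=\sum_ju_{ij},\qquad g_i=\frac{\sum_j|u_{ij}|-(N-1)\rho}{N-2},\qquad e_{ij}=|u_{ij}|-\rho-g_i-g_j\quad(i\ne j).
\]
Then $\sum_iU_i=\sum_ig_i=0$, and $\sum_{j\ne i}e_{ij}=0$ for every $i$. It follows that
\[
\sum_{i<j}e_{ij}^2=\binom N2\rho(1-\rho)-(N-2)\sum_ig_i^2=R,
\]
so $R\ge0$. With $\Gamma=\sum_{i<j}e_{ij}D_iD_j$,
\begin{align*}
W_T-W_C&=\sum_iU_iD_i,\\
W_T+W_C&=\sum_{i\ne j}|u_{ij}|D_i(1-D_j)=\rho mn+(n-m)\sum_ig_iD_i-2\Gamma .
\end{align*}
Up to a constant, then, $aW_T+bW_C$ equals $\sum_iz_iD_i-(a+b)\Gamma$, where
\[
z_i=\frac{a-b}2\,U_i+\frac{a+b}2\,(n-m)g_i
\]
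is the centered $i$th row sum of $\widetilde U$.

\begin{itemize}
\item The linear part has variance $\frac{mn}{N(N-1)}\sum_iz_i^2$, and $\sum_iz_i^2=N^3\Phi(\widetilde U)$.

\item The $e_{ij}$ sum to zero over the pairs containing a given patient, and also over the remaining pairs. So $\Gamma$ has mean zero and is uncorrelated with every $D_i$.

\item In the expansion of $\Gamma^2$, the products $e_{ij}e_{i'j'}$ sum to $R$ over identical pairs, to $-2R$ over pairs sharing one patient, and to $R$ over disjoint pairs. Hence
\begin{align*}
\Exp_P\Gamma^2&=R\,\Exp_P(D_1D_2-2D_1D_2D_3+D_1D_2D_3D_4)\\
&=R\,\Exp_P\big(D_1D_2(1-D_3)(1-D_4)\big)=\kappa R .
\end{align*}
\end{itemize}
Adding the variances of the two parts gives \eqref{VP}.

\begin{thebibliography}{99}

\bibitem[Anderson and Verbeeck(2019)]{AV19}
Anderson, W.~N. and Verbeeck, J. (2019). Exact bootstrap and permutation distribution of wins and losses in a hierarchical trial. arXiv:1901.10928.

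\bibitem[Anderson and Verbeeck(2023)]{AV23}
Anderson, W.~N. and Verbeeck, J. (2023). Exact permutation and bootstrap distribution of generalized pairwise comparisons statistics. {\em Mathematics} 11, 1502.

\bibitem[arXiv:2612.27957(2026)]{Retest}
arXiv:2612.27957 (2026). How deep should we retest? A precision phase transition in learning from repeated feedback. Preprint.

\bibitem[arXiv:2612.50848(2027)]{Curvature}
arXiv:2612.50848 (2027). Where curvature matters in adaptive estimation of nested expectations. Preprint.

\bibitem[Baharav et~al.(2022)]{Baharav}
Baharav, T.~Z., Cheng, G., Pilanci, M. and Tse, D. (2022). Approximate function evaluation via multi-armed bandits. {\em Proceedings of AISTATS}. arXiv:2203.10124.

\bibitem[Blom(1976)]{Blom}
Blom, G. (1976). Some properties of incomplete $U$-statistics. {\em Biometrika} 63, 573--580.

\bibitem[Buyse(2010)]{Buyse}
Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. {\em Statistics in Medicine} 29, 3245--3257.

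\bibitem[Feller(1968)]{Feller}
Feller, W. (1968). {\em An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd edition. Wiley.

\bibitem[Finkelstein and Schoenfeld(1999)]{FS}
Finkelstein, D.~M. and Schoenfeld, D.~A. (1999). Combining mortality and longitudinal measures in clinical trials. {\em Statistics in Medicine} 18, 1341--1354.

\bibitem[Girshick et~al.(1946)]{GMS}
Girshick, M.~A., Mosteller, F. and Savage, L.~J. (1946). Unbiased estimates for certain binomial sampling problems with applications. {\em Annals of Mathematical Statistics} 17, 13--23.

\bibitem[Goldreich(2014)]{Goldreich}
Goldreich, O. (2014). On multiple input problems in property testing. {\em Proceedings of APPROX/RANDOM}.

\bibitem[Jamieson et~al.(2016)]{Jamieson}
Jamieson, K., Haas, D. and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

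\bibitem[Lee and Valiant(2021)]{LeeValiant}
Lee, J.~C.~H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. {\em Proceedings of SODA}. arXiv:1904.09228.

\bibitem[Levi et~al.(2014)]{Levi}
Levi, R., Ron, D. and Rubinfeld, R. (2014). Testing similar means. {\em SIAM Journal on Discrete Mathematics} 28, 1699--1724.

\bibitem[Pocock et~al.(2012)]{Pocock}
Pocock, S.~J., Ariti, C.~A., Collier, T.~J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. {\em European Heart Journal} 33, 176--182.

\bibitem[Sun et~al.(2011)]{Sun}
Sun, Y., Apley, D.~W. and Staum, J. (2011). Efficient nested simulation for estimating the variance of a conditional expectation. {\em Operations Research} 59, 998--1007.

\end{thebibliography}
\end{document}
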